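\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\am}{\alpha_{min}}

\begin{document}
\title{Asymptotically Sharp Force Bounds for a UAV and a UGV Holding an Object Beyond the Thrust Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies an Unmanned Aerial Vehicle (UAV) and an Unmanned Ground Vehicle (UGV) that carry the two ends of a rigid bar. When the thrust is weak, the bar has no equilibrium below a certain inclination. The question is how far any controller can go past this limit while the UGV stays in a bounded region. In the planar model, no UGV force can keep the bar in a compact range of positive inclinations below the limit. In a frictionless three-dimensional model, with an omnidirectional UGV constrained to the ground, a large enough force keeps the bar within any angle $\eps>0$ of any direction above the horizon. For a target at an angle $\delta>\eps$ below the limit, the least such force is determined as $\eps\to0$ up to a factor $1+O(\eps)$, uniformly for targets away from the horizontal and the vertical. For a fixed target it grows as $\eps^{-3}$. For nonzero thrust and $\delta\to0$, any improvement on the nearest equilibrium requires a force of order $\delta^{-2}$. Both leading constants are computed. The lower bound covers all measurable inputs, and it is matched by an explicit periodic motion that feedback makes locally exponentially stable.
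\end{abstract}

\section{Introduction}

Teams of Unmanned Aerial Vehicles (UAVs) and Unmanned Ground Vehicles (UGVs) have been proposed for handling long objects, since the ground unit can bear part of the weight \cite{NG,NCG,Staub}. In the scheme of Nguyen and Garone \cite{NG}, a UGV positions one end of a bar and a quadrotor at the other end sets its inclination. They show that a weak UAV restricts the equilibria to an interval of inclinations $[\am,\pi-\am]$, and they stabilize those in its interior. The sequel \cite{NCG} adds the reaction of the bar on the UGV and arrives at the same interval. Both works are planar, and \cite{NG} names the three-dimensional case as the next step.

A limit on equilibria need not be a limit on motions. Vibrating the pivot of a pendulum creates new stable positions \cite{Kapitsa}, and Bulanchuk and Petrov \cite{BP,Petrov} obtain any prescribed direction of a spherical pendulum by oblique vibration. A UGV, however, only moves horizontally. For a prescribed periodic horizontal motion of the pivot, Polekhin \cite{Polekhin} finds periodic solutions that never fall, without assigning their direction.

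The general principle that oscillating inputs let an underactuated system approximate infeasible configuration curves is also known \cite{BL}. Barbero-Li\~n\'an and Sigalotti \cite{BS1,BS2} give high-order sufficient conditions for it. Their conditions concern finite time intervals and unrestricted inputs, and they do not bound the required input from below.

This paper determines the UGV force needed to pass the limit of \cite{NG,NCG} for an unlimited time and in a bounded workspace. In the plane, no force is enough to hold the bar in a compact subset of $(0,\am)$. In three dimensions, a sideways oscillation of the UGV can replace the missing thrust. The least force that achieves a small pointing error $\eps$ is found with relative error $O(\eps)$, uniformly for targets away from the horizontal and the vertical. The formula yields a cubic law for a fixed target, and a force threshold below which the nearest equilibrium is exactly optimal. The model is frictionless, and its UGV is omnidirectional and cannot leave the ground.

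The exposition starts from the spatial model and from a momentum identity, which settles the planar case. The lower bound on the force comes next. A periodic motion that matches it is then constructed, stabilized, and shown to be reachable. The two bounds are finally combined and evaluated on the vehicles of \cite{NG}. The longer proofs are collected in the appendices.

\section{Notations}

The standard basis of $\R^3$ is $e_1,e_2,e_3$, with $e_3$ pointing upwards, and $\R^2$ is identified with the horizontal plane. The horizontal part of $v\in\R^3$ is $v_h$, and $|\cdot|$ is the Euclidean norm. The mean of a periodic function is $\langle\cdot\rangle$.

\begin{definition}\label{spline}
The quadratic Euler spline $Y$ is given by
\begin{equation*}
Y(t)=1-t^2/2\ \ (|t|\le\sqrt2),\quad Y(t+2\sqrt2)=-Y(t).
\end{equation*}
\end{definition}

This function is even and $C^1$, with $|Y|\le1$, $Y'^2\le2$ and $|Y''|=1$ almost everywhere. Direct integration gives
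\begin{equation}
\kappa:=\langle Y^2Y'^2\rangle=16/105.
\end{equation}

\section{Problem Statement}

Consider a slender bar of length $L$, mass $m_b$ and transverse moment of inertia $\mathcal I_b$, whose center of mass is at distance $d_G$ from its lower end. Ideal spherical joints connect this end to a UGV of mass $m_c$, and the other end to the center of mass of a UAV of mass $m_u$. The UGV has position $x\in\R^2$ and is constrained to the ground. The bar points along the unit vector $n=(p,s)$, where $p\in\R^2$ and $s>0$. Friction is neglected.

The inputs are the UAV thrust $u_1\in\R$, the UAV torque $u_2\in\R^3$ and the UGV force $u_3\in\R^2$. They satisfy
\begin{equation}\label{sat}
0\le u_1\le U_{max},\quad |u_2|\le T_{max},\quad |u_3|\le F_{max},
\end{equation}
with $T_{max}>0$. The attitude $R\in SO(3)$ and the angular velocity $\Omega$ of the UAV obey $\dot R=R\widehat\Omega$ and $\mathcal I_u\dot\Omega+\Omega\times\mathcal I_u\Omega=u_2$, where $\mathcal I_u$ is its inertia matrix. As in \cite{NG}, let $M_{tot}=m_c+m_b+m_u$ and
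\begin{equation*}
M=\frac{m_bd_G}{L}+m_u,\qquad \mathcal I_0=\frac{m_bd_G^2+\mathcal I_b}{L}+m_uL.
\end{equation*}
Set $\ell=\mathcal I_0/M$, $v=u_1Re_3/M$ and $\mu=U_{max}/M$, so that $|v|\le\mu$. Apart from the rotation of the UAV, the Lagrangian is
\begin{equation*}
\tfrac12M_{tot}|\dot x|^2+ML\,\dot x\cdot\dot p+\tfrac12\mathcal I_0L|\dot n|^2-MgLs.
\end{equation*}
With the projection $\Pi=\mathrm{Id}-nn^T$, the equations of motion are
\begin{align}
m\ddot x+\chi M(L\ddot p-v_h)&=u_3,\label{ugv}\\
\Pi(\ell\ddot n+\ddot x+ge_3-v)&=0,\label{bar}
\end{align}
where $(m,\chi)=(M_{tot},1)$. In a vertical plane this is the model of \cite{NCG}. The choice $(m,\chi)=(m_c,0)$ gives instead the heavy-UGV model of \cite{NG}. Both are treated together through the effective mass
\begin{equation}
m_*:=m-\chi ML/\ell.
\end{equation}
The Cauchy--Schwarz inequality gives $ML/\ell\le m_b+m_u$, hence $m_*\ge m_c$.

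It is assumed throughout that $0\le\mu<g$. The lowest inclination of an equilibrium is then $\am=\arccos(\mu/g)$ \cite{NG}. After a rotation about the vertical, the target direction is
\begin{equation*}
\bar n=(\cos\ab,0,\sin\ab),\qquad 0<\ab<\am.
\end{equation*}
The nearest equilibrium misses it by the angle $\delta:=\am-\ab$.

\begin{definition}
A \emph{motion} is a solution on $[0,\infty)$ with $s>0$ and with measurable inputs satisfying (\ref{sat}). It \emph{holds the object within $\eps$} if $x$ is bounded and, for all large $t$, $n(t)$ lies in the cap
\begin{equation*}
\mathcal C_\eps:=\{n:\ n\cdot\bar n\ge\cos\eps\}.
\end{equation*}
The \emph{least force} $F^*(\ab,\eps)$ is the infimum of the values of $F_{max}$ for which such a motion exists from some initial state.
\end{definition}

The goal is to compute $F^*$ for $\eps<\delta$. To this end, fix a compact interval $\mathcal A\subset(0,\pi/2)$ and consider the range
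\begin{equation}\label{range}
\ab\in\mathcal A,\qquad 0<\eps<\delta,\qquad \eps\le\eps_0,
\end{equation}
where $\eps_0$ is sufficiently small. Unless stated otherwise, $\eps_0$, the generic positive constants $C,c$, and the constants in $O(\cdot)$ depend only on $\mathcal A$, on the mechanical parameters and on $U_{max}$. In particular, they do not depend on $F_{max}$, $\ab$ or $\eps$.

\section{Attainable Inclinations in the Plane}

In this section, (\ref{bar}) is rewritten as a balance law for a generalized momentum, in the manner of the normal forms of \cite{Olfati}. Define
\begin{equation*}
w:=p/s,\quad P:=\dot x+\ell s\dot w,\quad G:=(g-v_3)w+v_h.
\end{equation*}
The vector $w\in\R^2$ is a global coordinate for $n$, with $s=(1+|w|^2)^{-1/2}$. It is also convenient to write
\begin{equation*}
n=(\rho\cos\varphi,\;y,\;\rho\sin\varphi),\qquad \rho=\sqrt{1-y^2}.
\end{equation*}
Here $y$ is the lateral deflection of the bar and $\varphi\in(0,\pi)$ is its inclination seen from the side. Finally, let
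\begin{equation}
D(\varphi):=\frac{g\cos\varphi-\mu}{\sin\varphi},\qquad q:=\ln(\sqrt\rho\,\sin\varphi).
\end{equation}
On $(0,\am]$ one has $\mu\le g\cos\varphi$, so that $D'=(\mu\cos\varphi-g)/\sin^2\varphi\le-g$. Therefore
\begin{equation}\label{Dlow}
D(\varphi)\ge g(\am-\varphi),\qquad 0<\varphi\le\am.
\end{equation}

\begin{lemma}\label{identity}
Eq. (\ref{bar}) is equivalent to
\begin{equation}\label{normal}
\dot x=P-\ell s\dot w,\qquad \dot P=G-\ell\dot s\dot w.
\end{equation}
Moreover, $G_1\ge D(\varphi)$ and, for $\varphi<\pi/2$,
\begin{equation}\label{key}
\dot P_1=G_1+\frac{\ell\rho}{\cos\varphi}\,\dot q^2-\frac{\ell\,y^2\dot y^2}{4\rho^3\cos\varphi}.
\end{equation}
\end{lemma}
\begin{proof}
Eq. (\ref{bar}) says that the vector in parentheses is parallel to $(w,1)$, that is,
\begin{equation}\label{xdd}
\ddot x=G-\ell(\ddot p-\ddot sw).
\end{equation}
Since $\ddot p-\ddot sw=s\ddot w+2\dot s\dot w$, this is (\ref{normal}). Next, $w_1=\cot\varphi$ gives
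\begin{equation*}
G_1\sin\varphi=g\cos\varphi+v_1\sin\varphi-v_3\cos\varphi\ge g\cos\varphi-\mu.
\end{equation*}
Put $\sigma=\dot\rho/(2\rho)=-y\dot y/(2\rho^2)$. Then $\dot\varphi\cot\varphi=\dot q-\sigma$, and so
\begin{equation*}
\dot s=\rho\sin\varphi\,(\dot q+\sigma),\qquad \dot w_1=-\frac{\dot q-\sigma}{\sin\varphi\cos\varphi}.
\end{equation*}
Multiplying these two expressions yields (\ref{key}).
\end{proof}

Any path $w(t)$ with locally Lipschitz derivative can therefore be realized by a suitable force: (\ref{xdd}) gives $\ddot x$ and (\ref{ugv}) gives $u_3$. The resulting map
\begin{equation}\label{inverse}
u_3=\mathcal U(w,\dot w,\ddot w,v)
\end{equation}
is smooth and does not involve $x$ or $\dot x$. The difficulty is to keep $x$ bounded, and in the plane this cannot be done.

\begin{proposition}\label{planar}
Let $F_{max}$ be arbitrary. Suppose that, for all large $t$, a motion has $y=0$ and $\varphi\in[\alpha',\alpha'']\subset(0,\am)$. Then
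\begin{equation*}
\liminf_{t\to\infty}x_1(t)/t^2\ge D(\alpha'')/2>0.
\end{equation*}
In particular, no motion with $y\equiv0$ holds the object within $\eps<\min(\delta,\ab)$.
\end{proposition}
\begin{proof}
For $y=0$, (\ref{key}) gives $\dot P_1\ge D(\alpha'')$. Furthermore, $P_1$ is the derivative of $x_1-\ell\ln\tan(\varphi/2)$, and the logarithm is bounded.
\end{proof}

\section{Lower Bound on the UGV Force}

In three dimensions, the last term of (\ref{key}) can offset the thrust deficit $D$. This section bounds that term in terms of the available force.

\subsection{Motion Inside the Cap}

Let $\eps<\min(\delta,\ab)$ and $\xi:=\varphi-\ab$. Since $n\cdot\bar n=\rho\cos\xi$, every point of $\mathcal C_\eps$ satisfies $|\xi|\le\eps$, $\rho\ge\cos\eps$ and
\begin{equation}\label{cap}
y^2\le\frac{y^2}{\rho^2}\le\frac{\sin(\eps-\xi)\sin(\eps+\xi)}{\cos^2\eps}\le\frac{\eps^2-\xi^2}{\cos^2\eps}.
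\end{equation}

To bound the acceleration, write $\ddot n=\Pi\ddot n-|\dot n|^2n$ and use (\ref{bar}) to eliminate $\ddot p$ from (\ref{ugv}). This gives
\begin{equation*}
\Big(m_*\mathrm{Id}+\frac{\chi ML}{\ell}pp^T\Big)\ddot x=u_3+\chi\big(ML|\dot n|^2p+O(1)\big).
\end{equation*}
The eigenvalues of the matrix are at least $m_*$. Using (\ref{bar}) again,
\begin{equation}\label{acc}
|\Pi\ddot n|\le B_0+k|\dot n|^2,
\end{equation}
where $\ell B_0=(F_{max}+\chi C)/m_*+g+\mu$ and $k=\chi ML/(\ell m_*)$.

The next two lemmas are variants of Landau's inequality \cite{Landau}. The first one adapts it to the sphere.

\begin{lemma}\label{speed}
Let $0<\eps<\pi/2$ and $3k\tan\eps<1$, and set $B_1=B_0/(1-3k\tan\eps)$. If a motion stays in $\mathcal C_\eps$ for all large $t$, then for almost all large $t$
\begin{equation*}
|\dot n|^2\le3B_1\tan\eps,\qquad |\ddot y|\le B_1(1+3\tan^2\eps).
\end{equation*}
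\end{lemma}
\begin{proof}
See Appendix \ref{appspeed}.
\end{proof}

The second one bounds the contribution of a single swing. Its extremal function is $Y$, as in the unweighted integral problems of Bojanov and Naidenov \cite{BN}.

\begin{lemma}\label{swing}
Let $\dot y$ be Lipschitz with constant $B$ on a compact interval $J$, and let it vanish exactly at the two endpoints. Let $b=\max_J|y|$, let $2r$ be the length of $y(J)$, and set $\tau=\sqrt{8r/B}$. Then $r\le b$, $\dot y^2\le2Bb$, $|J|\ge\tau$, and
\begin{equation*}
\int_Jy^2\dot y^2\,dt\le\kappa Bb^3\tau.
\end{equation*}
\end{lemma}
\begin{proof}
Changing the sign of $y$ if needed, $y(J)=[y_c-r,y_c+r]$ with $y_c\ge0$, so $b=y_c+r$. The function $y$ is monotone, and integrating $|d(\dot y^2)/dy|\le2B$ from either endpoint gives
\begin{equation*}
\dot y^2\le2B(r-|y-y_c|).
\end{equation*}
Hence $|J|=\int dy/|\dot y|\ge\tau$, and
\begin{align*}
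\int_Jy^2\dot y^2dt&\le\int_{-r}^r(y_c+z)^2\sqrt{2B(r-|z|)}\,dz\\
&=\kappa B\tau\big(r^3+\tfrac{35}{8}y_c^2r\big).
\end{align*}
The claim follows because
\begin{equation*}
b^3-r^3-\tfrac{35}8y_c^2r=y_c\big(y_c^2-\tfrac{11}8y_cr+3r^2\big)\ge0.\qedhere
\end{equation*}
\end{proof}

\subsection{Necessary Force}

A pointwise use of (\ref{key}) already gives an explicit range of forces in which the equilibrium cannot be improved.

\begin{proposition}\label{explicit}
Let $\chi=0$, $\mu>0$ and $\delta\le\ab$. If
\begin{equation}\label{weak}
F_{max}/m_c+g+\mu\le\tfrac23\,\mu\cot^2\delta,
\end{equation}
then no motion holds the object within any $\eps<\delta$.
\end{proposition}
\begin{proof}
Suppose that such a motion exists, and take $t$ large. Lemma \ref{speed} and (\ref{weak}) give $\ell|\dot n|^2\le2\mu\cot\eps$. Since $\delta\le\ab$ implies $\eps<\pi/4$, (\ref{cap}) gives $y^2/\rho^2\le2(\eps-\xi)\tan\eps$. Moreover, $\dot y^2\le\rho^2|\dot n|^2$ and $\cos\varphi\ge\mu/g$. The term subtracted in (\ref{key}) is thus at most $g(\eps-\xi)$, and (\ref{Dlow}) yields $\dot P_1\ge g(\delta-\eps)>0$. As $\dot x_1-P_1$ is bounded, $x_1$ is unbounded, a contradiction.
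\end{proof}

To see what the sharp bound should be, suppose that the bar swings about the inclination $\ab+\xi$. A larger $\xi$ reduces the deficit $D$, but it leaves a lateral amplitude of only about $\sqrt{\eps^2-\xi^2}$. By Lemma \ref{swing}, the benefit of swinging is cubic in this amplitude. This suggests defining
\begin{align}
H&:=\min_{|\xi|<\eps}\frac{D(\ab+\xi)}{(\eps^2-\xi^2)^{3/2}},\label{H}\\
\Phi(\ab,\eps)&:=\frac{105}{4}\,m_*H\cos\ab.\label{Phi}
\end{align}
Note that $105/4=4/\kappa$. In the range (\ref{range}), (\ref{Dlow}) shows that the minimum is attained and that $H\ge g/(2\eps^2)$. Hence
\begin{equation}\label{Philow}
\Phi\ge c\,\eps^{-2}.
\end{equation}
In addition, (\ref{Dlow}) and (\ref{cap}) imply that, on $\mathcal C_\eps$,
\begin{equation}\label{two}
H|y|^3\cos^3\eps\le D(\varphi),\qquad y^2\le C\eps D(\varphi).
\end{equation}

A general motion may vary $\xi$ during a swing, so as to combine a wide amplitude with a small deficit. The proof of the next result shows that the term in $\dot q^2$ of (\ref{key}) cancels any such gain.

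\begin{proposition}\label{lower}
There is a constant $C$ such that the following holds in the range (\ref{range}). If $F_{max}\le(1-C\eps)\Phi(\ab,\eps)$, then every motion that stays in $\mathcal C_\eps$ for all large $t$ satisfies $\liminf_{t\to\infty}x_1(t)/t^2>0$.
\end{proposition}
\begin{proof}
See Appendix \ref{applower}.
\end{proof}

\begin{remark}
The only property of the UAV used above is $|v|\le\mu$. The lower bounds therefore remain valid if the thrust can be redirected instantaneously.
\end{remark}

\section{Control Architecture}

The scheme that matches Proposition \ref{lower} consists of a periodic reference, a feedback that stabilizes it, and a transfer maneuver. On the reference, the UAV keeps a fixed attitude at full thrust, and the UGV drives the oscillation.

\subsection{Periodic Reference}

Let $\xi_*$ attain the minimum in (\ref{H}). Since $D$ is decreasing, $\xi_*\ge0$. Set
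\begin{equation}\label{ampl}
\alpha_*=\ab+\xi_*,\qquad a=(1-K_0\eps)\sqrt{\eps^2-\xi_*^2},
\end{equation}
where $K_0$ is a sufficiently large constant. The UAV uses $u_1=U_{max}$ and an attitude $R_*$ with $R_*e_3=(-\sin\alpha_*,0,\cos\alpha_*)$. The bar follows
\begin{equation}\label{orbit}
y=aY(\omega t),\qquad \varphi=\arcsin\frac{\sin\alpha_*}{(1-y^2)^{1/4}}.
\end{equation}
Along this curve $q$ is constant, which removes the unfavorable square from (\ref{key}). The frequency is chosen to make $\langle\dot P_1\rangle$ vanish:
\begin{equation}\label{omega}
\omega^2=\frac{4\langle G_1\rangle}{\ell a^4\,\langle Y^2Y'^2/(\rho^3\cos\varphi)\rangle}.
\end{equation}
The means are taken over the phase $\omega t$, so the right-hand side does not depend on $\omega$.

\begin{proposition}\label{upper}
In the range (\ref{range}), and for every $\bar x\in\R^2$, Eqs. (\ref{ampl})--(\ref{omega}) extend to a periodic solution of (\ref{ugv})--(\ref{bar}) with $u_2=0$ such that
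\begin{enumerate}[(i)]
\item $n$ stays in the interior of $\mathcal C_\eps$;
\item $\dot x(0)=0$ and $\dot n(0)=0$;
\item $|u_3|\le(1+C\eps)\Phi(\ab,\eps)$;
\item $|x-\bar x|\le\ell\eps+C\eps^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{appupper}.
\end{proof}

\begin{remark}
The classical averaged potential does not predict this motion. For a horizontally vibrating pivot it equals $gs-\langle(p\cdot\dot x)^2\rangle/(2\ell)$ up to a constant, with $p$ frozen in the mean, and both terms pull the bar down. The lift in (\ref{key}) is of fourth order in the amplitude.
\end{remark}

\subsection{Stabilization}

Let $z=(w,\dot w,x,P)\in\R^8$, and let $z_*(t)$ be the reference, with first component $w_*(t)$ and period $T_p$. The UGV applies $u_3=\mathcal U(w,\dot w,\nu,v)$, so that the dynamics become $\ddot w=\nu$ together with (\ref{normal}). With $v$ at its reference value, the linearization in $\tilde z=z-z_*$ reads
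\begin{equation}\label{lin}
\dot{\tilde z}=A(t)\tilde z+E(\nu-\ddot w_*).
\end{equation}
The matrix $E$ is constant. The matrix $A$ is periodic, and it is continuous because it depends only on $w_*$ and $\dot w_*$.

\begin{lemma}\label{controllable}
System (\ref{lin}) is controllable on $[0,jT_p]$ for some integer $j$.
\end{lemma}
\begin{proof}
See Appendix \ref{appcontrollable}.
\end{proof}

A standard Gramian feedback (cf. \cite{Cheng}) can now be used. Let $\Psi$ be the transition matrix of $A$, choose $\lambda>\max_t\|A(t)\|$, and define
\begin{align}
W(t)&=\int_t^\infty e^{-2\lambda(\sigma-t)}\Psi(t,\sigma)EE^T\Psi(t,\sigma)^Td\sigma,\nonumber\\
\nu&=\ddot w_*-E^TW(t)^{-1}\tilde z.\label{feedback}
\end{align}
The UAV keeps $u_1=U_{max}$ and regulates its attitude to $R_*$ with a proportional-derivative law with positive scalar gains.

\begin{proposition}\label{stable}
Under this feedback, the solution of Proposition \ref{upper} is locally exponentially stable. If $F_{max}$ exceeds its peak force, then all solutions that start close enough to it satisfy (\ref{sat}) and hold the object within $\eps$.
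\end{proposition}
\begin{proof}
The matrix $W$ is periodic, and it is positive definite by Lemma \ref{controllable}. It satisfies
\begin{equation*}
\dot W=2\lambda W+AW+WA^T-EE^T.
\end{equation*}
Along (\ref{lin})--(\ref{feedback}), the function $V=\tilde z^TW^{-1}\tilde z$ therefore obeys $\dot V=-2\lambda V-|E^TW^{-1}\tilde z|^2$. The attitude loop does not depend on $z$ and has an exponentially stable linearization. The complete linearization is thus block triangular and exponentially stable. The nonlinear error dynamics are smooth in the error, and continuous and periodic in time, so local exponential stability follows. The last claim holds because the reference meets the torque, force and cap constraints with a positive margin.
\end{proof}

\subsection{Transfer to the Reference}

The basin of attraction in Proposition \ref{stable} depends on $\eps$. However, the reference passes through a state of rest, and this state can be reached with a force that does not grow as $\eps\to0$.

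\begin{lemma}\label{transfer}
For every initial state with $s>0$ there is $F_0$, independent of $\bar x$ and of $(\ab,\eps)$ in the range (\ref{range}), with the following property. If $F_{max}\ge F_0$, then inputs satisfying (\ref{sat}) steer the system in finite time, with $s>0$ throughout, to the state of the reference at $t=0$.
\end{lemma}
\begin{proof}
See Appendix \ref{apptransfer}.
\end{proof}

\section{Least Force}

The two bounds combine into the main result.

\begin{proposition}\label{main}
Consider either model $\chi\in\{0,1\}$, with $0\le U_{max}<Mg$ and $T_{max}>0$. For every compact interval $\mathcal A\subset(0,\pi/2)$ there are $C,\eps_0>0$ such that, in the range (\ref{range}),
\begin{equation*}
(1-C\eps)\Phi(\ab,\eps)\le F^*(\ab,\eps)\le(1+C\eps)\Phi(\ab,\eps).
\end{equation*}
Moreover, fix any initial state with $s>0$ and any $\bar x$. If $F_{max}\ge\max\{F_0,(1+C\eps)\Phi\}$, then some motion from this state holds the object within $\eps$ and satisfies $|x-\bar x|\le\ell\eps+C\eps^2$ for all large $t$.
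\end{proposition}
\begin{proof}
The lower bound is Proposition \ref{lower}. The other claims follow from Proposition \ref{upper} and Lemma \ref{transfer}.
\end{proof}

The first consequence concerns a fixed target.

\begin{corollary}\label{cubic}
For fixed $\ab\in(0,\am)$ and $\eps\to0$,
\begin{equation*}
F^*=\frac{105}{4}\,\frac{m_*}{M}\,\frac{Mg\cos\ab-U_{max}}{\eps^3\tan\ab}\,\big(1+O(\eps)\big),
\end{equation*}
where the constant in $O(\eps)$ may depend on $\ab$.
\end{corollary}
\begin{proof}
It suffices to note that $D(\ab+\eps)\le\eps^3H\le D(\ab)$.
\end{proof}

The case $U_{max}=0$ is included. Thus a spherical pendulum on a horizontally moving base can be kept arbitrarily close to any direction above the horizon, with the base arbitrarily close to a fixed point.

Since Proposition \ref{main} is uniform as $\eps$ approaches $\delta$, it also gives the price of the slightest improvement on the equilibrium. Define
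\begin{equation*}
F_c(\delta):=\inf_{0<\eps<\delta}F^*(\am-\delta,\eps).
\end{equation*}

\begin{corollary}\label{threshold}
Let $0<U_{max}<Mg$. As $\delta\to0$,
\begin{equation}\label{Fc}
F_c(\delta)=\frac{35}{\sqrt3}\,\frac{m_*}{M}\,\frac{U_{max}}{\delta^2}\,\big(1+O(\delta)\big).
\end{equation}
If $\chi U_{max}\le F_{max}<F_c(\delta)$, the smallest value of $\limsup_{t\to\infty}\angle(n(t),\bar n)$ over motions with bounded $x$ is exactly $\delta$. If $F_{max}>F_c(\delta)$, a smaller value is achieved.
\end{corollary}
\begin{proof}
Take $\mathcal A=[\am/2,\am]$ and $\delta$ small. Then $F^*=(1+O(\delta))\Phi$ uniformly for $\eps<\delta$. Since $D(\am)=0$ and $D'(\am)=-g$, one has $D(\ab+\xi)=g(\delta-\xi)(1+O(\delta))$ for $|\xi|<\delta$. Hence
\begin{equation*}
\inf_{\eps<\delta}H=\frac{g\,(1+O(\delta))}{\max_{|\xi|<\delta}\sqrt{(\delta-\xi)(\delta+\xi)^3}}.
\end{equation*}
The maximum is $3\sqrt3\,\delta^2/4$, attained at $\xi=\delta/2$. Together with $g\cos\ab=\mu(1+O(\delta))$, this gives (\ref{Fc}). The last two claims follow from the definition of $F_c$, because the equilibrium at $\am$ has error $\delta$ and uses $|u_3|\le\chi U_{max}$.
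\end{proof}

\section{Numerical Example}

The vehicles of \cite{NG} have $m_u=0.2$ kg, $m_b=1$ kg, $m_c=2$ kg, $U_{max}=5$ N and $F_{max}=10$ N, with $\chi=0$. The value of $d_G$ is not reported there, and $d_G=L/2$ is assumed here. With $g=9.81$ m/s$^2$, one finds $M=0.7$ kg, $\mu\approx7.14$ m/s$^2$ and $\am\approx43.3^\circ$.

For $22^\circ\le\ab<\am$ one has $\delta\le\ab$. The left-hand side of (\ref{weak}) is below $22$ m/s$^2$, while the right-hand side is above $31$ m/s$^2$. By Proposition \ref{explicit}, no controller that keeps the UGV bounded has a smaller asymptotic error than the nearest equilibrium for these targets, even in three dimensions. For $\delta=5^\circ$, the leading term of (\ref{Fc}) is about $38$ kN.

\section{Conclusions}

The inclination limit of \cite{NG,NCG}, derived for equilibria, also applies to planar motions that stay clear of the ground and keep the UGV bounded. In three dimensions the limit can be passed, and the least force has been determined for small errors, including its leading constant. This force is large: for the vehicles and targets of the example, the equilibrium remains exactly optimal.

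The lower bounds persist if further constraints are imposed on the motions. The construction, on the other hand, relies on the ideal model. For small $\eps$ its vertical accelerations are so large that the UGV must be held on the ground, for instance by guides. The least force under unilateral contact and limited traction remains open.

\appendices

\section{Proof of Lemma \ref{speed}}\label{appspeed}

Shift time so that $n(t)\in\mathcal C_\eps$ for $t\ge0$. Let $V_1=\sqrt{3B_1\tan\eps}$ and $t_1=V_1/B_1$. Then $B_0+kV_1^2=B_1$ and $B_1t_1^2=3\tan\eps$.

Suppose that $|\dot n(t_0)|\ge V_1$ for some $t_0\ge t_1$. By (\ref{acc}), the speed $|\dot n|$ changes at a rate of at most $B_1$ whenever it is at most $V_1$. Hence, for $|t-t_0|\le t_1$,
\begin{equation*}
|\dot n(t)|\ge V_-(t):=B_1(t_1-|t-t_0|).
\end{equation*}
Let $h=n\cdot\bar n\in[\cos\eps,1]$. Since $|\Pi\bar n|\le\sin\eps$ and $\cos\eps>k\sin\eps$,
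\begin{align*}
\ddot h&=\Pi\ddot n\cdot\Pi\bar n-|\dot n|^2h\\
&\le B_0\sin\eps-|\dot n|^2(\cos\eps-k\sin\eps)\\
&\le B_1\sin\eps-V_-^2\cos\eps.
\end{align*}
Multiply by $t_1-|t-t_0|$ and integrate. The left-hand side becomes $h(t_0+t_1)+h(t_0-t_1)-2h(t_0)$, which is at least $-2(1-\cos\eps)$. The right-hand side becomes
\begin{equation*}
B_1t_1^2\sin\eps-\tfrac12B_1^2t_1^4\cos\eps=-\frac{3\sin^2\eps}{2\cos\eps},
\end{equation*}
which is at most $-3(1-\cos\eps)$. This contradiction proves $|\dot n|<V_1$ for $t\ge t_1$. The second bound follows from $|\ddot y|\le|\Pi\ddot n|+|\dot n|^2|y|$ and $|y|\le\sin\eps$.

\section{Proof of Proposition \ref{lower}}\label{applower}

Let $\eta=K\eps$ and assume $F_{max}\le(1-4\eta)\Phi$. The constants $C,c,c_0$ below do not depend on $K$. The constant $K$ is chosen large, and then $\eps_0$ is chosen so that, in particular, $\eta\le1/8$. Write $D$ for $D(\varphi(t))$.

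\emph{Step 1: pointwise bounds.} After a shift of time, $n\in\mathcal C_\eps$ and the bounds of Lemma \ref{speed} hold for $t\ge0$. Thus $\dot n$ is bounded and, by (\ref{Philow}) and for $K$ large,
\begin{equation*}
|\ddot y|\le(1+C\eps)\frac{F_{max}+C}{\ell m_*}\le B:=(1-3\eta)\frac{\Phi}{\ell m_*}.
\end{equation*}
Eq. (\ref{key}) gives
\begin{equation}\label{ineq}
\dot P_1\ge D+\tfrac\ell2\dot q^2-\gamma y^2\dot y^2,\quad\gamma:=\frac{(1+C\eps)\ell}{4\cos\ab}.
\end{equation}
By (\ref{Phi}), $\gamma\kappa B=(1+C\eps)(1-3\eta)H$. For $K$ large, the first inequality of (\ref{two}) then yields, at every time,
\begin{equation}\label{margin}
\gamma\kappa B|y|^3\le(1-2\eta)D.
\end{equation}

\emph{Step 2: one swing.} Let $J,b,\tau$ be as in Lemma \ref{swing}. The claim is that
\begin{equation}\label{claim}
\gamma\int_Jy^2\dot y^2dt\le\int_J\Big((1-\eta)D+\tfrac\ell2\dot q^2\Big)dt.
\end{equation}
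By (\ref{two}) and Lemma \ref{swing}, $\gamma y^2\dot y^2\le C\eps Bb\,D$ on $J$. Hence there is $c_0>0$ such that $\eps Bb\le c_0$ implies $\gamma y^2\dot y^2\le D/2$, and (\ref{claim}) follows in that case.

Assume now $\eps Bb>c_0$. Since $y$ is monotone on $J$, $|y(t_0)|=b$ at an endpoint $t_0$. Let $D_0$ be the value of $D$ at $t_0$. By (\ref{two}),
\begin{equation}\label{short}
b^2\le C\eps D_0,\qquad \tau^2\le\frac{8b}{B}\le\frac{8\eps b^2}{c_0}\le C\eps^2D_0.
\end{equation}
Lemma \ref{swing} and (\ref{margin}) at $t_0$ show that the left-hand side of (\ref{claim}) is at most $(1-2\eta)D_0\tau$. Let $J'\subset J$ be the interval of length $\tau$ with endpoint $t_0$. Two cases are possible.
\begin{enumerate}
\item If $D\ge(1-\eta)D_0$ on $J'$, then the right-hand side of (\ref{claim}) is at least $(1-\eta)^2D_0\tau$, which suffices.
\item Otherwise, $D<(1-\eta)D_0$ at some $t'\in J'$. The angle $\varphi$ stays in a fixed compact subset of $(0,\pi/2)$, where $D$ is a Lipschitz function of $\ln\sin\varphi$. Hence $\ln\sin\varphi$ changes by at least $c\eta D_0$ between $t_0$ and $t'$. On the other hand, $|\ln\rho|\le Cb^2\le C\eps D_0$ on $J$. For $K$ large it follows that $|q(t')-q(t_0)|\ge c\eta D_0/2$. The Cauchy--Schwarz inequality and (\ref{short}) give
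\begin{equation*}
\frac\ell2\int_{J'}\dot q^2dt\ge\frac{c\,\eta^2D_0^2}{\tau}\ge cK^2D_0\tau,
\end{equation*}
which exceeds $D_0\tau$ for $K$ large.
\end{enumerate}
This proves (\ref{claim}).

\emph{Step 3: summation.} Fix $t>0$. The subset of $(0,t)$ where $\dot y\ne0$ is a countable union of disjoint open intervals. Inequality (\ref{claim}) applies to the closure of each of them, except possibly those with an endpoint at $0$ or $t$. There are at most two such intervals. On each of them $y$ is monotone and $|y|\le\eps$, so $\int y^2\dot y^2\le2\eps^3\sup|\dot y|$. Integrating (\ref{ineq}) and using (\ref{Dlow}),
\begin{equation*}
P_1(t)\ge\eta\int_0^tD-C'\ge\eta g(\delta-\eps)t-C',
\end{equation*}
where $C'$ depends on the motion but not on $t$. Since $\dot x_1-P_1=-\ell s\dot w_1$ is bounded, $x_1$ grows at least quadratically.

\section{Proof of Proposition \ref{upper}}\label{appupper}

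\emph{(i)} For small $\eps_0$, (\ref{orbit}) is well defined and $0\le\xi-\xi_*\le Ca^2$. Hence $\sin^2\xi\le\sin^2\xi_*+C\eps a^2$, and
\begin{equation*}
1-(n\cdot\bar n)^2=y^2+\rho^2\sin^2\xi\le(1+C\eps)a^2+\sin^2\xi_*.
\end{equation*}
Moreover,
\begin{align*}
\sin^2\eps-\sin^2\xi_*&=\sin(\eps-\xi_*)\sin(\eps+\xi_*)\\
&\ge(1-\eps^2)(\eps^2-\xi_*^2).
\end{align*}
Fix $K_0$, and then $\eps_0<1/(2K_0)$, so that $(1+C\eps)(1-K_0\eps)^2<1-\eps^2$. Then $n\cdot\bar n>\cos\eps$.

In particular, $\alpha_*\le\varphi<\am$. The function
\begin{equation}\label{G1}
G_1=(g-\mu\cos\alpha_*)\cot\varphi-\mu\sin\alpha_*
\end{equation}
is strictly decreasing in $\varphi$ and equals $D(\alpha_*)$ at $\alpha_*$. Its minimum along the reference occurs at $|y|=a$, where $G_1\ge D(\varphi)\ge ca^2/\eps$ by (\ref{two}). Since $c\le\rho^3\cos\varphi\le\cos\ab$, (\ref{omega}) defines a frequency with
\begin{equation}\label{omegabounds}
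\frac{c}{\eps a^2}\le\omega^2\le\frac{4D(\alpha_*)\cos\ab}{\ell\kappa a^4}.
\end{equation}

\emph{(ii)} By (\ref{key}) and (\ref{omega}), $\langle\dot P_1\rangle=0$. A shift by half a period preserves $s$ and changes the sign of $w_2=y/s$. Since $v_2=0$, it changes the sign of $\dot P_2$, so $\langle\dot P_2\rangle=0$. It follows from (\ref{normal}) that $\langle\ddot x\rangle=0$. The constants of integration can therefore be chosen so that $x$ is periodic with $\langle x\rangle=\bar x$, and $u_3$ is then given by (\ref{inverse}).

Since $n$ is even in $t$, $\dot n(0)=0$, and $\ddot x$ is even by (\ref{xdd}). Thus $\dot x-\dot x(0)$ is odd and periodic, and $\dot x(0)=\langle\dot x\rangle=0$.

\emph{(iii)} Along (\ref{orbit}), $n_1$ and $n_3$ are even functions of $y$ with uniformly bounded second derivatives. Since $|\ddot y|=a\omega^2$ and $\dot y^2\le2a^2\omega^2$, one has $\ddot n=\ddot ye_2+O(a^2\omega^2)$. Eqs. (\ref{xdd}) and (\ref{ugv}) then give
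\begin{align}
\ddot x&=-\ell\ddot ye_2+O(a^2\omega^2+1),\label{xest}\\
u_3&=-\ell m_*\ddot ye_2+O(a^2\omega^2+1).\nonumber
\end{align}
By (\ref{omegabounds}) and (\ref{ampl}), $\ell m_*a\omega^2\le(1-K_0\eps)^{-3}\Phi$. The remainder is $O(\eps\Phi)$, because $a\le\eps$ and (\ref{Philow}) holds.

\emph{(iv)} The function $x-\bar x+\ell ye_2$ has zero mean and period $4\sqrt2/\omega$. By (\ref{xest}) it is $O(a^2+\omega^{-2})$, which is $O(\eps^2)$ by (\ref{omegabounds}).

\section{Proof of Lemma \ref{controllable}}\label{appcontrollable}

Write $\dot P=\Lambda(w,\dot w):=G(w)+Q(w,\dot w)$, where
\begin{equation*}
Q=-\ell\dot s\dot w=\ell s^3(w\cdot\dot w)\dot w
\end{equation*}
is quadratic in $\dot w$. Start (\ref{lin}) at the origin. Any smooth $\psi$ with compact support in $(0,\infty)$ can be imposed as $\tilde w$, by taking the input $\ddot\psi$. After the support of $\psi$, $\tilde P$ is constant and equal to
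\begin{equation*}
\mathcal L\psi:=\int_0^\infty\big(\partial_w\Lambda\,\psi+\partial_{\dot w}\Lambda\,\dot\psi\big)dt,
\end{equation*}
where the derivatives are evaluated along $w_*$.

The first step is to show that $\mathcal L$ is onto $\R^2$. Let $S=\mathrm{diag}(1,-1)$. One has $\Lambda(Sw,S\dot w)=S\Lambda(w,\dot w)$ and $w_*(t+T_p/2)=Sw_*(t)$. Hence $\mathcal L$ maps $S\psi(\cdot-T_p/2)$ to $S\mathcal L\psi$, and its range is invariant under $S$. If the range is a proper subspace, it is therefore orthogonal to $e_i$ for $i=1$ or $i=2$.

In that case $(\mathcal L\psi)_i=0$ also for Lipschitz $\psi$ of compact support, by approximation in $W^{1,1}$. Take $\psi=\theta\dot w_*$ with $\theta$ a scalar test function. Since $\partial_{\dot w}\Lambda_i\,\dot w=2Q_i$,
\begin{equation*}
0=\int\big(\theta\dot\Lambda_i+2\dot\theta Q_i\big)dt=\int\dot\theta\,(Q_i-G_i)\,dt.
\end{equation*}
Thus $Q_i-G_i$ is constant along the reference. This fails for both values of $i$.
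\begin{enumerate}
\item By (\ref{key}), $Q_1=-\ell y^2\dot y^2/(4\rho^3\cos\varphi)$ vanishes at $y=0$ and at $y=a$. By (\ref{G1}), $G_1$ takes different values at these two points.
\item $Q_2$ vanishes at $y=\pm a$, where $G_2=(g-v_3)y/s$ takes nonzero values of opposite signs.
\end{enumerate}
Hence $\mathcal L$ is onto.

Given $d\in\R^2$, choose $\psi$ with $\mathcal L\psi=d$. After its support, $\tilde P=d$ and $\tilde x=td+d'$ for some $d'$. By periodicity, the variation $\psi-\psi(\cdot-T_p)$ ends with $\tilde P=0$ and $\tilde x=T_pd$. Taking $d=e_1,e_2$ shows that, for large $j$, the subspace reachable at time $jT_p$ contains all states with $\tilde w=\dot{\tilde w}=0$. The final values of $\tilde w$ and $\dot{\tilde w}$ can also be assigned freely, so this subspace is $\R^8$.

\section{Proof of Lemma \ref{transfer}}\label{apptransfer}

Keep $u_1=0$ during the transfer, so that the UAV attitude does not affect the bar. The torque $u_2=-T_{max}\mathcal I_u\Omega/|\mathcal I_u\Omega|$ stops the rotation of the UAV in finite time. A sufficiently slow rotation then brings it to rest at $R_*$.

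The bar is moved in three phases, using (\ref{inverse}). The first phase follows any smooth path from the initial $(w,\dot w)$ to the upright state $(0,0)$. Its force depends only on the initial state.

The last phase follows $w=\theta(t)w_*(0)$, where $\theta$ is a fixed smooth function that rises from $0$ to $1$ with zero derivative at both ends. Its force is uniformly bounded, because $w_*(0)$ lies in a fixed compact set. Integrating (\ref{normal}) backwards from the rest state of Proposition \ref{upper}(ii) gives the value of $(x,P)$ from which this phase must start.

The middle phase must connect two arbitrary values of $(x,P)$, with the bar upright at both ends. Consider maneuvers $w=\theta_1(t)d_1+\theta_2(t)d_2$ of unit duration, where $d_1,d_2\in\R^2$ and $\theta_1,\theta_2$ are smooth with compact support in $(0,1)$. By (\ref{normal}), each of them acts as
\begin{equation*}
(x,P)\mapsto(x+P+X,\;P+Z),
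\end{equation*}
where $X$ and $Z$ are smooth functions of $(d_1,d_2)$ alone. To first order,
\begin{equation*}
X=g\int_0^1(1-t)w\,dt,\qquad Z=g\int_0^1w\,dt.
\end{equation*}
Choose $\theta_1,\theta_2$ so that this linear map is invertible. By the inverse function theorem, $(X,Z)$ covers a neighborhood of the origin with uniformly bounded force.

Finitely many such maneuvers bring $P$ to zero. Maneuvers with $Z=0$ then move $x$ to any point, and a final sequence brings $P$ to the required value. The displacement caused by the final sequence does not depend on its starting point, so it can be compensated beforehand. While $P=0$, the system can also wait until the UAV has reached $R_*$. The largest force bound of the three phases is the required $F_0$.

\end{document}
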